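# How Far the Block Paige–Saunders Method Can Be Improved for Nuclear Norm Regularized Least Squares with Separated Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nuclear norm regularized least squares (NNRLS) problem with $\ell$ columns, the block Paige–Saunders bidiagonalization (PSB) method spends $\ell$ products with $H=C^TC$ per step and converges linearly. We determine how far this can be improved in exact arithmetic when $H\succ0$, the nonzero singular values of the solution are separated, and the data are accessed through $C^TD$ and products with $H$. As the tolerance $\varepsilon$ tends to zero, the known bound on the number of products can be divided by exactly $\ell$. At finite accuracy a second obstruction appears. For a fixed condition number bound, solution rank at most $r$, and gaps inverse quasi-polynomial in $\ell$, the optimal number of products is
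$$\log(1/\varepsilon)+\sqrt{\ell r\log(1/\varepsilon)}$$
up to powers of $\log\ell$, once $\log(1/\varepsilon)$ exceeds $\ell/r$ by such a power. In particular, with no rank restriction, the best accuracy obtainable at the cost of $k$ block steps is $\exp(-\widetilde\Theta(k^2))$ for $\operatorname{polylog}\ell\le k\le\ell$. The lower bounds hold for all adaptive randomized algorithms in this model.

**Key words:** Nuclear norm regularization; Block Krylov subspace; Matrix–vector complexity; Lower bound

**AMS:** 65F10, 68Q17, 90C25

## 1 Introduction

Multi-task learning and reduced-rank regression lead to the NNRLS problem [14]
$$\min_{X\in\mathbb R^{n\times \ell}}\Big\{f(X):=\tfrac12\|CX-D\|_F^2+\mu\|X\|_*\Big\},\qquad \mu>0. \tag{1}$$
Put $H=C^TC$ and $G=C^TD$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the solution $X_{\rm opt}$. The block PSB method of Feng [7] minimizes $f$ over matrices with columns in the block Krylov subspace $\mathcal K_k(H,G)$. If $\varkappa$ bounds the condition number of $H+(\mu/\sigma_1)I$, and
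$$\rho=\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1},\qquad g=\log(1/\rho),$$
then $X_{\rm opt}$ lies within $2\rho^k\|X_{\rm opt}\|_F$ of this subspace [7, Lemma 3]. Accuracy $\varepsilon$ thus costs about $\ell\log(1/\varepsilon)/g$ products with $H$. Feng leaves the treatment of large $\ell$ open.

At fixed conditioning, methods based on rank-$r$ updates [1, 8] replace $\ell$ by the rank $r$ of the solution, but their cost is still proportional to $r\log(1/\varepsilon)$. For linear systems with different known shifts and different right-hand sides, Osborn [12] showed that a single Krylov sequence suffices. Single vectors can also replace blocks in low-rank approximation when singular values are separated [10].

For one linear system, $\Omega(\sqrt\varkappa\log(1/\varepsilon))$ products are necessary for deterministic algorithms [11]. Carmon and Duchi [3] treat regularized quadratics in one vector. Randomized lower bounds were developed in [2, 16], and the bound $\Omega(\sqrt\varkappa\log(1/\varepsilon))$ was recently proved for randomized algorithms [5, 15]. These results do not determine the joint dependence of (1) on $\ell$, $r$ and $\varepsilon$.

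This paper determines that dependence when $H\succ0$ and the nonzero $\sigma_j$ have relative gaps at least $1/K$. The parameter $K$ also controls the spectrum of $H$; see (4). We give a restarted method that uses
$$\frac1g\Big[\log(1/\varepsilon)+O\big(\sqrt{\ell r\log K\,\log(1/\varepsilon)}+\ell\log K\big)\Big]$$
products (Theorem 1). The leading term is optimal, including its constant, when $K\ge2\varkappa$ (Theorem 2).

Our main result, Theorem 3, shows that the square-root term is also necessary, up to powers of $\log \ell$, for fixed $\varkappa\ge4$, quasi-polynomial $K$, and the range of accuracies in Corollary 1. This term is absent when the singular values and right singular vectors of $X_{\rm opt}$ are known in advance. We construct problems in which the unresolved part of the solution keeps a high numerical rank, whatever products are requested.

Section 2 fixes the model, Section 3 analyzes the restarted method, Section 4 proves the lower bounds, and Section 5 concludes. We write $\|\cdot\|$ for the 2-norm and $\mathcal R(\cdot)$ for the range. For a subspace $\mathcal S$, $\operatorname{dist}(X,\mathcal S)$ is the Frobenius distance from $X$ to the matrices with columns in $\mathcal S$, and $X_{\mathcal S}$ minimizes $f$ over those matrices. Unless stated otherwise, $c$ denotes a sufficiently large absolute constant, and implied constants are absolute.

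## 2 Preliminaries

### 2.1 Optimality conditions

Let $X_{\rm opt}=U\Sigma V^T$ be a compact SVD of rank $r$. Put $\lambda_j=\mu/\sigma_j$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Optimality is equivalent to [7, Theorem 1]
$$G-HX_{\rm opt}=\mu(UV^T+F),\qquad U^TF=0,\quad FV=0,\quad\|F\|\le1. \tag{2}$$
With $Y=U\Sigma$ and $M=\mu\Sigma+Y^THY$, this gives $HY+Y\Lambda=GV$ and $G^TY=VM$. Hence
$$HY+Y\Lambda=GG^TYM^{-1}. \tag{3}$$

**Lemma 1.** *Let $H\succeq aI$ with $a>0$.*

*(i) If $X'$ solves the problem with the same $G,\mu$ and with $H'\succeq aI$, then $a\|X'-X_{\rm opt}\|_F\le\|(H'-H)X_{\rm opt}\|_F$.*

*(ii) For every subspace $\mathcal S$,*
$$a\|X_{\mathcal S}-X_{\rm opt}\|_F^2\le2\big(f(X_{\mathcal S})-f(X_{\rm opt})\big)\le(\|H\|+\lambda_r)\operatorname{dist}(X_{\rm opt},\mathcal S)^2.$$

*Proof.* Monotonicity of the subdifferential gives $\langle HX_{\rm opt}-H'X',X'-X_{\rm opt}\rangle\ge0$, which implies (i). The first inequality in (ii) is strong convexity. For the second, note that
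$$f(Y'V^T)\le\tfrac12\|CY'V^T-D\|_F^2+\tfrac12\operatorname{tr}(Y'\Lambda Y'^T)+\tfrac\mu2\operatorname{tr}\Sigma,$$
because the nuclear norm is at most the sum of the column norms. The quadratic on the right is minimized at $Y'=Y$, where equality holds. Take $Y'$ to be the projection of $Y$ onto $\mathcal S$. ∎

We also use the theorems of Weyl and Wedin [17]. A perturbation of norm $\delta$ moves singular values by at most $\delta$. It moves singular vectors by $O(\delta/\gamma)$, up to sign, if their singular value is $\gamma$-separated from the others and from zero.

### 2.2 The problem class and the model

Let $1\le r\le\ell$, $\varkappa\ge2$ and $K\ge2\ell$. The class $\mathcal C(\ell,r,\varkappa,K)$ consists of the problems (1), with any $n$, such that $1\le\operatorname{rank}X_{\rm opt}\le r$ and
$$\operatorname{cond}(H+\lambda_1I)\le\varkappa,\qquad \frac{\lambda_1}KI\preceq H\preceq K\lambda_1I,\qquad \sigma_j-\sigma_{j+1}\ge\frac{\sigma_1}K\ \text{ whenever }\sigma_j>0. \tag{4}$$
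Singular values beyond the rank are zero.

An algorithm receives $G$, $\mu$ and the parameters. It may request products $Hv$ adaptively, and all other computation is free and exact. Let $T(\varepsilon)$ be the least budget of products with which some randomized algorithm achieves
$$\|X-X_{\rm opt}\|_F\le\varepsilon\sigma_1$$
with probability at least $2/3$ on every problem in the class. Here $0<\varepsilon<1$. The $k$-th block PSB iterate costs $k\ell$ products.

For every $\lambda\ge\lambda_1$, there is a polynomial $\pi$ of degree less than $d$ such that [9, Section 3.1]
$$|1-(t+\lambda)\pi(t)|\le2\rho^d\quad\text{on the spectrum of }H. \tag{5}$$

## 3 A restarted method with one Krylov sequence

The columns of $Y$ solve the shifted systems $(H+\lambda_jI)Ye_j=GVe_j$. If these systems were known, they could be merged by the following construction of Osborn [12], who credits the case of two shifts to Clark.

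**Lemma 2.** *Let $\hat\lambda_1,\dots,\hat\lambda_r\ge\lambda_1$ be $\delta$-separated, and let $b_1,\dots,b_r$ be given vectors. With $r+s$ products one can compute $y_1,\dots,y_r$ such that*
$$\|y_j-(H+\hat\lambda_jI)^{-1}b_j\|\le\frac{2\rho^s}{\lambda_1}\Big(\frac{\|H\|+\max_i\hat\lambda_i}{\delta}\Big)^{r-1}\sum_i\|b_i\|.$$

*Proof.* Let $a(t)=\sum_{k<r}t^ka_k$ be the vector polynomial with $a(-\hat\lambda_j)=b_j$. Compute $h_{r-1}=a_{r-1}$ and $h_k=Hh_{k+1}+a_k$. Then
$$h_0=\sum_j\prod_{i\ne j}\frac{H+\hat\lambda_iI}{\hat\lambda_i-\hat\lambda_j}\,b_j,\qquad (H+\hat\lambda_jI)^{-1}b_j=(H+\hat\lambda_jI)^{-1}h_0-\sum_{k=1}^{r-1}(-\hat\lambda_j)^{k-1}h_k.$$
Approximate each $(H+\hat\lambda_jI)^{-1}h_0$ by its conjugate gradient iterate in the common subspace $\mathcal K_s(H,h_0)$. By (5), the error is at most $2\rho^s\|h_0\|/\lambda_1$. ∎

Algorithm 1 applies Lemma 2 to estimated systems. Like the restart in [7], it retains a block Krylov subspace generated by $G$. Here that subspace absorbs the error in the estimates.

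**Algorithm 1.** *Input:* $0<\eta\le1/(8K)$ and positive integers $d,s,I$.

1. Build $\mathcal K=\mathcal K_{2d}(H,G)$ and set $X^{(1)}=X_{\mathcal K}$. Reset $r$ to the number of singular values of $X^{(1)}$ above $\|X^{(1)}\|/(2K)$.
2. For $i=1,\dots,I-1$:
   - Let $\hat v_1,\dots,\hat v_r$ be the leading right singular vectors of $X^{(i)}$, and let $\hat\lambda_j=\mu/[(1-\eta^i)\sigma_j(X^{(i)})]$.
   - Set $x_j=X^{(i)}\hat v_j$ and $b_j=G\hat v_j-(H+\hat\lambda_jI)x_j$. Compute $y_j$ by Lemma 2.
   - Set $X^{(i+1)}=X_{\mathcal S}$, where $\mathcal S=\mathcal K+\operatorname{span}\{x_j+y_j:j\le r\}$.
3. Return $X^{(I)}$.

### 3.1 Convergence analysis

By scaling, assume $\mu=\sigma_1=1$. For $0\preceq\Theta\preceq I$, let $\mathcal F(\Theta)$ be the solution $X$ of $X+HX\Theta=G\Theta$. By (2), $X_{\rm opt}=\mathcal F(V\Sigma V^T)$.

**Lemma 3.** *For $0\preceq\Theta,\Theta'\preceq I$, the difference $F=\mathcal F(\Theta)-\mathcal F(\Theta')$ satisfies*
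$$\|F\|_F\le\|G\|_F\|\Theta-\Theta'\|,\qquad\operatorname{dist}(F,\mathcal K)\le8\rho^d\|G\|_F\|\Theta-\Theta'\|.$$

*Proof.* If $Hu=tu$, then
$$u^TF=u^TG(I+t\Theta)^{-1}(\Theta-\Theta')(I+t\Theta')^{-1}.$$
This gives the first bound. By (5), each inverse is within $2\rho^d$ of a matrix polynomial in $t$ of degree less than $d$. Substituting these polynomials produces a matrix with columns in $\mathcal K$, and gives the second bound. ∎

**Theorem 1.** *On $\mathcal C(\ell,r,\varkappa,K)$, Algorithm 1 with suitable parameters gives*
$$T(\varepsilon)\le\frac1g\Big[\log(1/\varepsilon)+c\sqrt{\ell r\log K\,\log(1/\varepsilon)}+c\,\ell\log K\Big].$$

*Proof.* Put
$$\Delta=\log(8K)+\sqrt{r\log K\,\log(1/\varepsilon)/\ell},\qquad\eta=e^{-\Delta},\qquad I=\lceil\log(1/\varepsilon)/\Delta\rceil,$$
$$d=\lceil(\Delta+c\log K)/g\rceil,\qquad s=\lceil(\Delta+cr\log K)/g\rceil.$$
We prove that $\|X^{(i)}-X_{\rm opt}\|_F\le\eta^i$. By (2) and (4), $\|G\|_F\le K^{O(1)}$. Lemma 3 with $\Theta'=0$ and Lemma 1(ii) give the case $i=1$. In particular, step 1 finds the true rank.

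Suppose the bound holds for $i$. The $\hat\lambda_j$ lie in $[1,2K]$ and are $1/(2K)$-separated. The matrix $\hat\Theta=\sum_j\hat v_j\hat v_j^T/\hat\lambda_j$ is within $K^{O(1)}\eta^i$ of $V\Sigma V^T$. Since
$$b_j=(H+\hat\lambda_jI)\big(\mathcal F(\hat\Theta)-X^{(i)}\big)\hat v_j,$$
Lemma 3 gives $\|b_j\|\le K^{O(1)}\eta^i$. Lemmas 2 and 3 now yield
$$\operatorname{dist}(X_{\rm opt},\mathcal S)\le\operatorname{dist}(X_{\rm opt}-\mathcal F(\hat\Theta),\mathcal K)+\operatorname{dist}(\mathcal F(\hat\Theta),\mathcal S)\le\big(K^{O(1)}\rho^d+K^{O(r)}\rho^s\big)\eta^i.$$
Lemma 1(ii) completes the induction. The number of products is at most $2d\ell+(I-1)(s+2r)$. Since $g<2$, this is within the stated bound. ∎

**Remark 3.1.** If $V$ and $\Lambda$ were given, one application of Lemma 2 would suffice, at a cost of $[\log(1/\varepsilon)+O(r\log K)]/g$. The square-root term comes from merging the systems again each time the estimates improve. We next show that no algorithm avoids this cost.

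## 4 Lower bounds

### 4.1 A random block and the leading term

Let $A$ be an $n\times n$ GOE matrix: symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are $\phi_a(x)=U_a(-x/2)$, where $U_a$ is the Chebyshev polynomial of the second kind. On $[-2.1,2.1]$, both $\phi_a$ and $\phi_a'$ are $O(2^a)$. For $s=z+1/z$ with $0<z<1$,
$$\frac1{x+s}=\sum_{a\ge0}\phi_a(x)z^{a+1},\qquad\int\frac{\phi_a(x)}{x+s}\,d\mathrm{sc}=z^{a+1},\qquad\int\frac{d\mathrm{sc}}{(x+s)^2}=\frac{z^2}{1-z^2}. \tag{6}$$

Consider a deterministic algorithm requesting $Aq_1,\dots,Aq_T$. We may assume that the $q_t$ are orthonormal. Let $Q_t$ project onto $\{q_1,\dots,q_t\}^\perp$, and let $A_t$ be the compression of $A$ to $\mathcal R(Q_t)$. Conditionally on the first $t$ answers, $A_t$ is again GOE with the same entry variances. This observation, used in [16], follows by induction from orthogonal invariance.

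Fix a subspace $\mathcal E$ and put
$$\mathcal E_t=Q_t\big(\mathcal E+\operatorname{span}\{Aq_1,\dots,Aq_t,q_{t+1}\}\big).$$
Call $A$ *regular* if $\|A\|\le2+n^{-1/4}$ and
$$\Big|u^T\psi(A_t)v-u^Tv\int\psi\,d\mathrm{sc}\Big|\le n^{-1/5}\|u\|\|v\|\max_{|x|\le2+n^{-1/4}}|\psi'(x)| \tag{7}$$
for all $0\le t<T$, all $u,v\in\mathcal E_t$, and all $C^1$ functions $\psi$.

**Lemma 4.** *Let $n\ge(c(\dim\mathcal E+T))^{100}$. Then $A$ is regular with probability at least $1-n^{-1/5}$. If $A$ is regular, $s=z+1/z$ lies in a fixed compact subset of $(2,\infty)$, $n$ is large, and $R=(A+sI)^{-1}$, then:*

*(i) for $e\in\mathcal E$ and $t<T$, we have $Q_tRe=(A_t+sI)^{-1}b$ with $b\in\mathcal E_t$;*

*(ii) for $E$ with independent columns in $\mathcal E$ and $t\le T$,*
$$\det(E^TRQ_tRE)\ge\big(z^2-O(n^{-1/5})\big)^t\det(E^TR^2E).$$

*The implied constant depends on the compact set.*

*Proof.* The norm bound fails with probability at most $2e^{-\sqrt n/4}$ [4]. Condition on the first $t$ answers, which determine $\mathcal E_t$. The empirical spectral distribution of $A_t$ has expected Kolmogorov distance $O(n^{-1/2})$ from $\mathrm{sc}$; this is a weak form of [6].

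The spectral measure of a fixed unit vector has weights $\chi_i^2/\sum_k\chi_k^2$, where the $\chi_i$ are standard Gaussians independent of the eigenvalues. By the maximal inequality for partial sums, its expected distance from $\mathrm{sc}$ is also $O(n^{-1/2})$. Apply Markov's inequality at level $n^{-1/4}$ to an orthonormal basis of $\mathcal E_t$ and its normalized pairwise sums. A union bound, integration by parts and polarization give (7) with the stated probability.

For (i), take $b=Q_t(e-A(I-Q_t)Re)$. For (ii), query $t+1$ multiplies the determinant by
$$1-\max_{0\ne w\in\mathcal R(Q_tRE)}(q_{t+1}^Tw)^2/\|w\|^2.$$
Write $w=(A_t+sI)^{-1}b$. By (6) and (7), the maximum is at most $1-z^2+O(n^{-1/5})$. ∎

**Theorem 2.** *If $K\ge2\varkappa$, then $T(\varepsilon)\ge\log(1/\varepsilon)/g-1$. Consequently, for fixed $\ell,r,\varkappa,K$, we have $T(\varepsilon)\sim\log(1/\varepsilon)/g$ as $\varepsilon\to0$.*

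*Proof.* Choose $1<\varkappa'<\varkappa$. Put $z=(\sqrt{\varkappa'}-1)/(\sqrt{\varkappa'}+1)$, $s=z+1/z$ and $\lambda_0=(s-2)/2$. For a unit vector $e$, take
$$H=(s-\lambda_0)I+A,\qquad G=(e,0,\dots,0),\qquad\mu=\lambda_0z/\sqrt{1-z^2}.$$
The only nonzero column of the solution is $x=(H+\lambda I)^{-1}e$, where $\lambda\|x\|=\mu$. The left side increases strictly in $\lambda$, as does its limit under (7). Hence $\lambda\to\lambda_0$ for regular $A$ as $n\to\infty$.

The spectrum of $H/\lambda$ then lies within $o(1)$ of $[1,2\varkappa'-1]$, so the problem belongs to the class. Fix a random seed for which the algorithm succeeds with probability at least $1/2$ over $A$. Append one query containing the first column of its output. Lemma 4(ii) gives $\varepsilon\ge(z-o(1))^{T(\varepsilon)+1}$. Let $n\to\infty$ and then $\varkappa'\to\varkappa$. The asymptotic formula follows from Theorem 1. ∎

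### 4.2 Construction of the hard problems

In (3), the matrices $\Lambda$ and $M^{-1}$ act from the right and need not commute. We use their products to spread a rank-one perturbation over many directions. The first step is to build suitable sign matrices from two generators.

**Lemma 5.** *For every large integer $\nu$ there are $L=\Theta(\nu^2)$, $m=O(\nu^4)$, and symmetric matrices $Z_1,Z_2$ of order $r=L2^\nu$ and norm at most $r$, with $Z_1$ diagonal and nondecreasing, such that the following holds. For every $N\ge cr\log r$ there are $S_1,\dots,S_N\in\{\pm1\}^{r\times r}$ satisfying:*

*(i) Each $S_i$ is a sum of $L^2$ products of $m$ factors $\alpha_0I+\alpha_1Z_1+\alpha_2Z_2$, with $|\alpha_k|\le L$.*

*(ii) Let $d\ge1$, let $Z$ be diagonal, and let $\Phi,\Phi'\in\mathbb R^{r\times d}$ be orthonormal bases of $d$-dimensional spaces $\mathcal K_d(Z,x)$ and $\mathcal K_d(Z,y)$. Then $\bigoplus_i\Phi^TS_i\Phi'$ has at least $10^{-5}Nd$ singular values that are at least $1/2$.*

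*Proof.* Index $\mathbb R^{2^\nu}$ by $\mathbb F_2^\nu$. Let $\Gamma_1,\dots,\Gamma_{L-1}$ be the following symmetric matrices:

- the diagonal matrices with entries $(-1)^{j_aj_b}$, for $a\le b$;
- the permutation matrices of $j\mapsto j+j_be_a$, for $a\ne b$;
- the matrices with entries $(-1)^{i_1j_1+\dots+i_kj_k}$, for $0\le k\le\nu$.

Let $\chi(i,j)$ be a polynomial of degree at most two over $\mathbb F_2$. Gaussian elimination on its bilinear part shows that $((-1)^{\chi(i,j)})_{i,j}$ is, up to sign, a product of $O(\nu^2)$ of these matrices.

Set $Z_1=\operatorname{diag}(0,\dots,L-1)\otimes I$. Let $Z_2$ have identity blocks throughout block row and column $0$, the block $\Gamma_a$ in position $(a,a)$ for $a\ge1$, and zeros elsewhere. The block projectors are $\Pi_a=\prod_{b\ne a}(Z_1-bI)/(a-b)$, and
$$\Pi_aZ_2\Pi_0=e_ae_0^T\otimes I,\qquad\Pi_0Z_2\Pi_aZ_2\Pi_aZ_2\Pi_0=e_0e_0^T\otimes\Gamma_a.$$
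Thus (i) holds, after padding with identity factors, for every $S$ whose $L^2$ blocks have the form $((-1)^{\chi(i,j)})$.

Choose these polynomials independently and uniformly. The entries of $S$ are then four-wise independent, since any values at four points can be interpolated by a quadratic polynomial.

Let $F=\Phi^TS\Phi'$. Its first four moments are those obtained from independent signs. Replacing the signs by Gaussians can only increase the two quartic expectations below, so
$$\mathbb E\|F\|_F^2=d^2,\qquad\mathbb E\|F\|_F^4\le3d^4,\qquad\mathbb E\operatorname{tr}(F^TF)^2\le3d^3.$$
By the Paley–Zygmund and Markov inequalities, the event
$$\|F\|_F^2\ge d^2/2,\qquad\operatorname{tr}(F^TF)^2\le72d^3 \tag{8}$$
has probability at least $1/24$. On this event, Cauchy–Schwarz shows that at least $d/1152$ singular values of $F$ are at least $\sqrt d/2$.

It remains to choose one sample for all $d,x,y,Z$. After clearing Gram determinants, (8) consists of two polynomial inequalities of degree $O(r^2)$ in the $3r$ variables $x,y,Z$. A set of $k\ge v$ polynomials of degree $\delta$ in $v$ variables has at most $(O(\delta k/v))^v$ sign patterns [13]. The events (8) therefore form a family of VC dimension $O(r\log r)$.

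By the uniform convergence theorem [19], for $N\ge cr\log r$ some sample of size $N$ reproduces all their probabilities to within $1/48$. This proves (ii). ∎

Now fix $\ell$, a budget $T$, and $r=L2^\nu\le\ell/(c\log^9 3\ell)$. Set
$$N=\Big\lfloor\frac{\ell}{2L^2(m+1)}\Big\rfloor,\qquad p=NL^2(m+1),\qquad\omega=r^{-10m},\qquad\gamma=\omega^{10m},$$
$$d=\lceil10^5(2T+4r)/N\rceil,\qquad n=\big\lceil\exp\big(c(1+T/\ell)\log^{17}3\ell\big)\big\rceil,\qquad\tau=n^{-30}.$$
We have $\ell/N=O(\log^83\ell)$ and $\log(1/\gamma)=O(\log^93\ell)$. Thus Lemmas 4 and 5 apply, and
$$r+p\le\ell,\qquad N\ge10^6r,\qquad\gamma^{-10d}\le n^{1/100},\qquad p+T\le10^{-9}N\log n. \tag{9}$$
Until the proof of Theorem 3, assume also that $r\ge100\log n$.

**Encoding the products.** We use the classical device of representing a product by a weighted path, as in [18]. For each product in Lemma 5(i), take a path with $m$ edges. Together these disjoint paths have $p$ vertices.

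For $k=0,1,2$, let $B_k$ be the symmetric weighted adjacency matrix that gives each edge the coefficient $\alpha_k/(100L)$ of its factor. Then $\|B_k\|\le1/50$. Put
$$P_1=I+B_1,\qquad P_2=\tfrac14I+B_2,\qquad P_0=4I-P_1+\tfrac14P_2+\omega B_0,$$
and define on $\mathbb R^{p\times r}$ the self-adjoint operator
$$\mathcal P_0(F)=4F+\omega(B_0F+P_1FZ_1+P_2FZ_2).$$
The operator in parentheses has norm at most $2r$. In the Neumann series for $\mathcal P_0^{-1}$, the first term linking the two ends of a path has order $m$. It equals the encoded product times $\frac14(-\omega/(400L))^m$. The remaining terms have norm at most $r^{-7m}$ times the modulus of this scalar.

For each $S_i$, use the normalized sum of its $L^2$ initial vertices as input and the normalized sum of its terminal vertices as output. The corresponding block of $\mathcal P_0^{-1}$ is right multiplication by
$$\frac1{4L^2}\Big(\frac{-\omega}{400L}\Big)^m\big(S_i+O(r^{-5})\big). \tag{10}$$
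Blocks belonging to different $i$ do not interact.

**The NNRLS problem.** Set
$$\Lambda_0=I+\omega Z_1+\gamma\operatorname{diag}(1,\dots,r),\qquad M_0=(\tfrac14I-\omega Z_2)^{-1},\qquad J=P_1^{-1/2}.$$
Fix $(E,e)\in\mathbb R^{n\times(p+1)}$ with orthonormal columns, and let $\mathcal E$ be its range. Take $\mu=1$ and
$$H=\begin{pmatrix}\Lambda_0M_0\Lambda_0-\Lambda_0&0&\tau e_1e^T\\0&JP_0J&\gamma JE^T\\\tau ee_1^T&\gamma EJ&3I+A\end{pmatrix},\qquad G=\begin{pmatrix}\Lambda_0M_0&0\\0&(JP_2J)^{1/2}\\0&0\end{pmatrix}. \tag{11}$$
Pad $G$ with zeros to $\ell$ columns. One product with $A$ simulates one product with $H$.

Call $A$ *admissible* if $\|A\|\le2.1$. Then the spectrum of $H$ lies in $[0.8,5.2]$, and (11) arises from $C=H^{1/2}$ and $D=H^{-1/2}G$.

If $\tau$ is replaced by $0$, the solution is $X_0=\operatorname{diag}(\Lambda_0^{-1},0)$. Indeed, the residual in (2) is $\operatorname{diag}(I,(JP_2J)^{1/2})$, padded with zeros, and its second block has norm below $0.55$. By Lemma 1(i), $\|X_{\rm opt}-X_0\|_F\le2\tau$.

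It follows that $\sigma_{r+1}(G-HX_{\rm opt})<1$, so $X_{\rm opt}$ has rank exactly $r$. Its nonzero singular values are near $1$ and $\gamma/2$-separated. Hence
$$\text{problem (11) belongs to }\mathcal C(\ell,r,4,K)\text{ for all }K\ge\max\{2\ell,4/\gamma\}. \tag{12}$$

Write the three row blocks of $Y$ as $Y_0$, $J^{-1}Y_1$ and $Y_2$. Choose the signs of the singular vectors so that $Y_0$ is near $\Lambda_0^{-1}$. Then $Y_1,Y_2=O(\tau)$, and $\Lambda,M$ are within $O(\gamma)$ of $\Lambda_0,M_0$. The last two block rows of (3) become
$$\mathcal J(Y_1,Y_2)=(0,-\tau ee_1^TY_0), \tag{13}$$
where
$$\mathcal J(F_1,F_2)=\big(\mathcal P(F_1)+\gamma E^TF_2,\ \ \gamma EF_1+(3I+A)F_2+F_2\Lambda\big),$$
$$\mathcal P(F)=P_0F+P_1F\Lambda-P_2FM^{-1}.$$
By construction, $\|\mathcal P-\mathcal P_0\|=O(r\gamma)$ and $\mathcal J\succeq I$. Multiplying the second equation in (13) by $e^T$ gives
$$\|Y_2\|_F\ge\tau/10. \tag{14}$$

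Put $s_j=3+\lambda_j=z_j+1/z_j$ and $R_j=(A+s_jI)^{-1}$. The $z_j$ lie in $[0.25,0.27]$ and are $\gamma^2$-separated. Let $\mathcal N$ be the inverse of the Schur complement
$$F\mapsto\mathcal P(F)-\gamma^2\big[E^TR_jEFe_j\big]_{j=1}^r,$$
where brackets list columns. Then $\|\mathcal N-\mathcal P_0^{-1}\|=O(r\gamma)$. By (10), for bases $\Phi,\Phi'$ as in Lemma 5(ii), of any dimension $d'$,
$$F\mapsto\mathcal N(F\Phi^T)\Phi'\ \text{ has at least }10^{-5}Nd'\text{ singular values}\ \ge\gamma. \tag{15}$$

Finally, for $x\in\mathbb R^r$ define $\Psi_x\xi=[x_jE^TR_j\xi]_{j=1}^r$. If $\mathcal J(F_1,F_2)=(0,\xi x^T)$, block elimination gives $F_2y=\mathcal T_{x,y}\xi$, where
$$\mathcal T_{x,y}=\sum_jx_jy_jR_j+\gamma^2\Psi_y^*\mathcal N\Psi_x,\qquad\|\mathcal T_{x,y}\|\le\|x\|\|y\|. \tag{16}$$

### 4.3 The unresolved part has high rank

Fix a deterministic algorithm and $t<T$. Write $Q=Q_t$ and $W=W_t=Q_tY_2$. Call a column of $W$ *heavy* if its norm is at least $n^{-12}\|W\|_F$, and *light* otherwise. The next lemma shows that the queries cannot suppress the response (16).

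**Lemma 6.** *Let $A$ be regular and $W\ne0$. There is a unit vector $u\in\mathcal R(Q)$ such that $x=W^Tu/\|W\|_F$ has the following properties.*

*(i) If fewer than $d$ columns are heavy, then $\sigma_{4r}(Q\mathcal T_{x,e_j}Q)\ge n^{-1}$ for every light column $j$.*

*(ii) Otherwise, $\sigma_{4r}(Q\mathcal T_{x,y}Q)\ge n^{-13}$ for all unit $y$ in some subspace $\mathcal Y$ of dimension at least $r/2$.*

*Proof.* Let $w_j$ be the columns of $W/\|W\|_F$.

(i) By (13) and Lemma 4(i), $w_j=(A_t+s_jI)^{-1}b_j$ with $b_j\in\mathcal E_t$ and $\|w_j\|\le\|b_j\|\le7\|w_j\|$. Let $w_i$ be a largest column, and define
$$\pi(z)=\prod_{j\ne i,\ j\text{ heavy}}(z-z_j)=\sum_a\pi_az^a,\qquad u_0=\sum_a\pi_a\phi_a(A_t)b_i.$$
Then $\|u_0\|=O(4^d)$. By (6) and (7),
$$u_0^Tw_j=z_j\pi(z_j)\,b_i^Tb_j+O(4^dn^{-1/5}).$$
The main term has modulus at least $\gamma^{2d}/(4r)$ for $j=i$. It vanishes for the other heavy columns and is $O(n^{-12})$ for light columns. With $u=u_0/\|u_0\|$, (9) gives
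$$x=\alpha\big(e_i+O(n^{-1/6})\big),\qquad|\alpha|\ge n^{-1/100}.$$

For $j\ne i$,
$$Q\mathcal T_{e_i,e_j}Q=\gamma^2\,\Xi_j\mathcal N_{ji}\Xi_i^T,\qquad\Xi_j=QR_jE,\qquad\mathcal N_{ji}v=\mathcal N(ve_i^T)e_j.$$
We have $\|\Xi_j\|\le1$, and Lemma 4(ii) gives $\det(\Xi_j^T\Xi_j)\ge50^{-(p+T)}$. By (9), at most $10^{-6}N$ of the $p$ singular values of $\Xi_j$ are below $n^{-1/100}$. The same holds for $\Xi_i$.

By (15) with $d'=1$, the product has at least $8\cdot10^{-6}N\ge4r$ singular values that are at least $\gamma^3n^{-2/100}\ge n^{-3/100}$. Bilinearity and the norm bound in (16) prove (i).

(ii) Choose a unit $u$ in the span of $d$ heavy columns with $|u^Tw_j|\ge\|w_j\|/(2d^2)$ for each of them. A random unit vector in that span works with positive probability. Then $x$ has $d$ entries of modulus at least $n^{-12.01}$. Define $\mathcal Y$ by
$$\sum_jy_jz_j^a=0\quad(0\le a<d),\qquad\sum_jx_jy_jz_j^{a+1}=0\quad(0\le a<30\log n).$$
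Its dimension is at least $r/2$. Let $y\in\mathcal Y$ be a unit vector. The second set of conditions and (6) give $\|\sum_jx_jy_jR_j\|=O(n^{-18})$.

Apply the first set to the monic polynomial vanishing at the nodes of the second through $d$-th largest entries of $y$. This shows that $y$ has $d$ entries of modulus at least $\gamma^{2d}r^{-3/2}\ge n^{-1/100}$.

Let $\mathcal I$ index the $d$ largest entries of $x$, and put $x_*=\min_{j\in \mathcal I}|x_j|$. Let $\mathcal V=(z_j^{a+1})_{j\le r,\,0\le a<d}$, and let $\Phi_x$ be an orthonormal basis of the Krylov space $\mathcal R(\operatorname{diag}(x)\mathcal V)$. We claim that there is a linear map $\Omega_x:\mathbb R^{p\times d}\to\mathbb R^n$ with
$$\|\Omega_x\|\le n^{1/100}/x_*,\qquad\|\Psi_x\Omega_xF-F\Phi_x^T\|_F\le n^{-1/6}\|F\|_F. \tag{17}$$

For $B=(b_0,\dots,b_{d-1})\in\mathbb R^{p\times d}$, put $\xi(B)=\sum_a\phi_a(A)Eb_a$. By (7) at time zero,
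$$[E^TR_j\xi(B)]_{j=1}^r=B\mathcal V^T+O(r2^dn^{-1/5})\|B\|_F.$$
Lagrange interpolation gives $\|\mathcal V_{\mathcal I}^{-1}\|\le\gamma^{-3d}$, where the subscript selects rows. Thus there is a unique $B$ for which the columns in $\mathcal I$ on the left equal
$$F'=F(\Phi_x)_{\mathcal I}^T\operatorname{diag}(x_{\mathcal I})^{-1}.$$
Set $\Omega_xF=\xi(B)$. The left side differs from $F'\mathcal V_{\mathcal I}^{-T}\mathcal V^T$ by at most $\gamma^{-7d}n^{-1/5}\|F\|_F/x_*$, and the difference vanishes in the columns $\mathcal I$. Right multiplication by $\operatorname{diag}(x)$ turns the main term into $F\Phi_x^T$ and multiplies the error by at most $x_*$. This proves (17).

Construct $\Omega_y$ in the same way. By (15) and (17), $\Omega_y^*\Psi_y^*\mathcal N\Psi_x\Omega_x$ has at least $2T+4r$ singular values that are at least $\gamma/2$. Hence $\sigma_{2T+4r}(\mathcal T_{x,y})\ge n^{-13}$. Compression by $Q$ changes this matrix by rank at most $2T$, which proves (ii). ∎

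**Lemma 7.** *Let $k=\lfloor r/5\rfloor$. For each $t<T$, the probability that $A$ is admissible and $\sigma_{k+1}(W_t)<n^{-60}\|W_t\|_F$ is $O(n^{-1/20})$.*

*Proof.* We compare two problems that give the same first $t$ answers. Let $\Gamma=QA''Q$, with $A''$ an independent GOE matrix. For small $\theta\ge\tau$, set
$$A'=A+(\cos\theta-1)QAQ+\sin\theta\,\Gamma.$$
Given the answers, the unobserved blocks of $A$ and $A'$ are identically distributed Gaussians with nonnegative correlation. They are therefore conditionally independent and identically distributed given a common Gaussian component. By Jensen's inequality, for every event $\mathcal B$,
$$\Pr(A\in\mathcal B)^2\le\Pr(A\in\mathcal B,\ A'\in\mathcal B). \tag{18}$$

*Linearization.* Suppose that $A,A'$ are admissible and $\|\Gamma\|\le3$. Since $A'-A=Q(A'-A)Q$, Lemma 1(i) bounds the change in the solution by $O(\theta)\|W\|_F$. The changes in $Y,\Lambda,M$ are therefore $O(\sqrt n\,\theta)\|W\|_F$, where $\sqrt n$ absorbs powers of $r$ and the inverse gap.

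Subtract the two copies of (13). Each change in $Y_0$, $\Lambda$ or $M^{-1}$ is multiplied by a factor of size $O(\tau)$. Since $A'-A=\theta\Gamma+O(\theta^2)$, we obtain
$$W'-W=-\theta\|W\|_F\big(\mathcal L(\Gamma)+O(\sqrt n\,\theta)\big). \tag{19}$$
Here $\mathcal L(\Gamma)$ is $Q$ times the second component of $\mathcal J^{-1}(0,\Gamma W/\|W\|_F)$. In particular, $\|\mathcal L(\Gamma)\|\le3$.

*Anti-concentration.* Condition on a regular $A$ with $W\ne0$, and take $u$ from Lemma 6. Put $\beta=1$ in case (i) and $\beta=13$ in case (ii). Let $y$ be one of the unit vectors covered by that lemma. Decompose
$$\Gamma=\xi u^T+u\xi^T+\Gamma_0,$$
where $\xi$ is centered Gaussian with covariance $(Q-uu^T)/n$ and is independent of $\Gamma_0$.

Given $\Gamma_0$, the vector $\mathcal L(\Gamma)y$ is affine in $\xi$. Its linear part differs from $Q\mathcal T_{x,y}Q$ by rank at most $r+1$, because the term $u\xi^TW$ depends only on $W^T\xi$. It thus has $2r$ singular values that are at least $n^{-\beta}$, so
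$$\Pr\big(\|\mathcal L(\Gamma)y\|\le2\delta\big)\le(2\delta n^{\beta+1/2})^{2r}.$$

Take $\delta=n^{-2\beta-2}$ and $\theta=n^{-2\beta-4}$. Use a union bound over the light columns in case (i), or over a $\delta/3$-net of the unit sphere of $\mathcal Y$ in case (ii). Either set has size at most $(9/\delta)^r$. Outside an event of probability $(36/n)^r$, (19) gives
$$\|(W'-W)y\|\ge\tfrac12n^{-4\beta-6}\|W\|_F\ \text{ for all these }y,\qquad\|W'\|_F\le2\|W\|_F. \tag{20}$$

*Two applications.* Let $\mathcal B_1$ be the event that $A$ is admissible and fewer than $d$ columns are heavy. Take $\theta=n^{-6}$. If $A,A'\in\mathcal B_1$, some column $j$ is light for both. Then $\|(W'-W)e_j\|\le3n^{-12}\|W\|_F$, contrary to (20) with $\beta=1$. The exceptional events have total probability $O(n^{-1/5})$, so (18) gives $\Pr(\mathcal B_1)=O(n^{-1/10})$.

Let $\mathcal B_2$ be the event in the lemma, and take $\theta=n^{-30}$. If $A,A'\in\mathcal B_2$, then $\sigma_{2k+1}(W'-W)\le3n^{-60}\|W\|_F$. For $A\notin\mathcal B_1$, this contradicts (20) with $\beta=13$, because $\dim\mathcal Y\ge2k+1$. Hence $\Pr(\mathcal B_2)^2=O(n^{-1/10})$. ∎

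**Theorem 3.** *There is an absolute constant $c_0$ such that, for all $1\le r\le\ell$, $\varkappa\ge4$ and $K\ge\exp(c_0\log^93\ell)$,*
$$\log(1/\varepsilon)\le c_0\log^{26}(3\ell)\Big(1+\frac{T(\varepsilon)}r\Big)\Big(1+\frac{T(\varepsilon)}\ell\Big).$$

*Proof.* Put $T=T(\varepsilon)+r$ and define $n$ as in Section 4.2. Let $r_0$ be the largest order available in Lemma 5 that does not exceed $\min\{r,\ell/(c\log^93\ell)\}$. Consecutive orders have bounded ratio, so $r/r_0=O(\log^93\ell)$.

If no such order exists, or if $r_0<100\log n$, then $r=O((1+T/\ell)\log^{26}3\ell)$. Theorem 2 with $\varkappa=4$ gives $\log(1/\varepsilon)=O(T(\varepsilon)+1)$, which proves the assertion in this case.

Otherwise use (11) with rank $r_0$. By (12), it belongs to the class for every admissible $A$. Fix a seed for which the algorithm succeeds with probability at least $1/2$ over $A$. Truncate its output to rank $r_0$, which at most doubles the error. Use the extra queries to span the columns of the last row block of this matrix. On success,
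$$\|W_T\|_F\le2\varepsilon\sigma_1\le4\varepsilon.$$

On the other hand, $k=\lfloor r_0/5\rfloor$ queries change $W_t$ by a matrix of rank at most $k$. Therefore
$$\|W_{\min\{t+k,T\}}\|_F\ge\sigma_{k+1}(W_t).$$
By Lemma 7, a union bound and (14), with probability at least $0.9$,
$$\|W_T\|_F\ge\tfrac1{10}\,n^{-30-60\lceil T/k\rceil}.$$
Both bounds hold for some $A$. Thus $\log(1/\varepsilon)=O((1+T/r_0)\log n)$, which is the assertion. ∎

**Corollary 1.** *Fix $\varkappa\ge4$ and let $K=\exp(c_0\log^93\ell)$. Let $\widetilde\Theta$ hide powers of $\log3\ell$ and constants depending on $\varkappa$.*

*(i) If $\log(1/\varepsilon)\ge4c_0(\ell/r)\log^{26}3\ell$, then*
$$T(\varepsilon)=\widetilde\Theta\Big(\log(1/\varepsilon)+\sqrt{\ell r\log(1/\varepsilon)}\Big).$$

*(ii) If $r=\ell$ and $k\ge c\log K/g$, the best worst-case accuracy attainable with $k\ell$ products is*
$$\exp\big(-\widetilde\Theta(k\min\{k,\ell\})\big).$$

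*Proof.* Under the hypothesis of (i), Theorem 3 forces $T(\varepsilon)\ge\ell$. It then gives $T(\varepsilon)^2\ge\ell r\log(1/\varepsilon)/(4c_0\log^{26}3\ell)$. Combine this with Theorem 1 and with Theorem 2 for $\varkappa=4$. For (ii), substitute the budget $k\ell$ into the same three theorems. ∎

**Remark 4.1.** Take $r=\ell$ and $\log(1/\varepsilon)=\ell$, with $\ell$ large. The block PSB bound is of order $\ell^2$. With $V$ and $\Lambda$ known, $\widetilde O(\ell)$ products suffice. The optimal cost on the class in Corollary 1 is $\widetilde\Theta(\ell^{3/2})$.

## 5 Conclusions

For positive definite $H$ and separated singular values, the block PSB bound can be improved asymptotically by a factor of exactly $\ell$. On the class in Corollary 1, the cost of $k$ block steps buys about $k^2$ digits for $\operatorname{polylog}\ell\le k\le\ell$, and no algorithm using $G$ and products with $H$ does better, up to logarithmic factors.

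The logarithmic exponents in Theorem 3 are large, so it is a statement about large $\ell$. Its hard problems are rank-deficient and have inverse quasi-polynomial gaps, and it does not determine how the square-root term depends on $\varkappa$. Algorithms given $D$ and separate access to $C$ and $C^T$ are outside the model. Finally, Algorithm 1 is analyzed in exact arithmetic. Merging many shifts can fail in double precision [12], and whether a numerically stable method attains the same cost remains open.
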